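# When Is Smooth DRO Just Empirical Risk Minimization? The Sure-Thing Principle and the Pitman–Yor Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian nonparametric Distributionally Robust Optimization (DRO) averages a nonlinear transform $\phi$ of the risk over a random data distribution. We ask when this amounts to ordinary risk minimization with a transformed loss or, equivalently, when a smooth ambiguity criterion obeys Savage's sure-thing principle. For twice continuously differentiable $\phi$ and at least three states, we find all solutions. Trivial cases aside, either $\phi$ is exponential and the random distribution is a multinomial bootstrap, or $\phi$ is a power and the random distribution belongs to the Pitman–Yor family with matching concentration. On $k<\infty$ states this family has further members, which resample a non-integer number $m$ of points. They exist exactly when $m>k-1$ and the discount lies in $[-1,0)$, and we construct them from planar random walks. It follows that the Hierarchical Dirichlet Process criterion violates the principle for every non-affine $\phi$. For the Dirichlet Process criterion with a fixed non-affine $\phi$, the distance to the principle has exact order $n^{-2}$ if $\phi$ is exponential and $n^{-1}$ otherwise.

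## 1. Introduction

Most learning procedures choose a parameter $\theta$ by minimizing a risk $\mathcal R_p(\theta)=\mathbb E_{\xi\sim p}[h(\theta,\xi)]$, where $h$ is a loss and $p$ stands in for the unknown law of the data. Empirical risk minimization (ERM) takes $p$ to be the empirical distribution $p_{\boldsymbol\xi^n}$. Regularized ERM takes a mixture $w$ of $p_{\boldsymbol\xi^n}$ and a prior guess.

One way to make such a procedure more cautious is to **transform the loss**, minimizing
$$\mathbb E_{\xi\sim w}\big[u(h(\theta,\xi))\big]$$
for an increasing convex $u$. This is still an ERM problem. Another way is to **transform the risk**, minimizing
$$\mathbb E_{p\sim Q}\big[\phi(\mathcal R_p(\theta))\big],$$
where $Q$ describes uncertainty about $p$. This is the smooth ambiguity model of Klibanoff et al. (2005). Bariletto and Ho (2024) and Bariletto et al. (2025) turn it into a DRO method by taking $Q$ to be a Dirichlet Process (DP) or Hierarchical Dirichlet Process (HDP) posterior, and they evaluate it by simulation.

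In their synthesis, ERM is ambiguity-neutral and the curvature of $\phi$ supplies the robustness. A curved $\phi$, however, may only be a change of loss in disguise. This article determines exactly when that happens. Our contributions are the following.

1. We classify all pairs $(\phi,Q)$ for which the two constructions agree, with no structural assumption on $Q$ (Theorem 4).
2. We find the exact parameter range of the family of laws in the classification. On finite sample spaces it is strictly larger than the classical Pitman–Yor range (Theorem 2).
3. We settle the question for the DP and HDP criteria, characterize the DP in decision-theoretic terms, and find the exact order of the distance between the DP criterion and ERM (Corollaries 5–7 and Theorem 8).

**Related Literature.** The closest work is Denti and Pomatto (2026). They characterize the smooth preferences that are probabilistically sophisticated, obtaining species-sampling priors and exchangeably weighted bootstraps, with no restriction on $\phi$. Their Proposition 2(i) notes that a DP with a matched power $\phi$ gives expected utility with a logarithmic transform. That example rests on an identity of Cifarelli and Regazzini (1990), which Tsilevich (1997) extended to two parameters; see Pitman (2018). These identities give sufficient conditions. We prove the converse and construct the solutions missing from the classical list. The analogous question for variational preferences was answered by Strzalecki (2011), for whom the sure-thing principle singles out multiplier preferences.

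Hashidate (2026) asks when a two-layer entropic criterion collapses to one layer. He uses second- and third-order expansions and meets our variance condition (4) in that setting. Differentiation along the diagonal, and the exponential and power generators it produces, are also familiar from equality problems for integral means (Makó and Páles, 2008; Páles and Zakaria, 2020). We use the same device, in a weak form that needs only two derivatives.

Section 2 states the problem and Section 3 introduces the relevant family of random measures. Section 4 gives the classification, Section 5 applies it to the DP and HDP criteria, and Section 6 treats approximate reduction. Section 7 concludes. All proofs are in Appendix A.

## 2. Smooth Criteria and the Sure-Thing Principle

Let $\Xi$ be a Polish space and $p\sim Q$ a random probability measure on it. Write $p(f)=\int f\,\mathrm dp$, and let $w=\mathbb E[p]$ be the predictive distribution. Fix an open interval $I$. A *profile* is a Borel function on $\Xi$ with values in a compact subset of $I$. For the profile $f=h(\theta,\cdot)$ we have $p(f)=\mathcal R_p(\theta)$. The smooth criterion and its certainty equivalent are
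$$V(f)=\mathbb E\big[\phi(p(f))\big],\qquad C(f)=\phi^{-1}(V(f)).$$
We make two assumptions throughout.

- **(A1)** $\phi$ is twice continuously differentiable on $I$, with $\phi'>0$.
- **(A2)** The support of $w$ has $k\in\{3,4,\dots,\infty\}$ points.

Assumption (A1) matches the smoothness used in the performance guarantees of Bariletto et al. (2025), but does not require convexity. Assumption (A2) is needed because on two states the sure-thing principle follows from monotonicity.

For a Borel set $A$, let $f_Ae$ be the profile equal to $f$ on $A$ and to $e$ elsewhere.

**Definition 1.** The criterion $C$ obeys the *sure-thing principle* (Savage, 1954) if, for all $A$ and all finitely valued profiles $f,g,e,e'$,
$$C(f_Ae)\le C(g_Ae)\iff C(f_Ae')\le C(g_Ae').$$
It *reduces to ERM* if there is a continuous, strictly increasing $u:I\to\mathbb R$ such that, for all profiles $f$,
$$C(f)=u^{-1}\big(w(u\circ f)\big).\tag{1}$$

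The first property says that data points on which two parameters incur the same loss play no role in comparing them. The second says that, in every learning problem, smooth DRO is risk minimization under $w$ with the loss $u\circ h$.

## 3. The Two-Parameter Family and Its Fractional Members

For a positive random variable $Z$, put $M_q(Z)=(\mathbb E Z^q)^{1/q}$ and $M_0(Z)=\exp\mathbb E\log Z$. Given $w$, a discount $\sigma<1$ and a concentration $a>-\sigma$, consider the following equation for $Q$:
$$M_{-a}\big(p(y)\big)=M_\sigma\big(y(\xi)\big)\quad\text{for all finitely valued }y>0,\tag{2}$$
where $p\sim Q$ and $\xi\sim w$.

Two kinds of solutions are known. In both, $x_1,x_2,\dots$ are iid from $w$ and independent of the weights.

- For $0\le\sigma<1$, the *Pitman–Yor process* is $\sum_j B_j\prod_{i<j}(1-B_i)\,\delta_{x_j}$, with independent $B_j\sim\mathrm{Beta}(1-\sigma,a+j\sigma)$ (Pitman and Yor, 1997). The case $\sigma=0$ is $\mathrm{DP}(a,w)$.
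- For $\sigma<0$ and integer $m=a/|\sigma|$, the *Multinomial-Dirichlet* (MD) process is $\sum_{j=1}^m D_j\delta_{x_j}$, with $D\sim\mathrm{Dirichlet}(|\sigma|,\dots,|\sigma|)$.

The second construction makes no sense for non-integer $m$. Equation (2) can nevertheless have a solution.

**Theorem 2.** *Let $\sigma<1$ and $a>-\sigma$, and put $m=a/|\sigma|$ when $\sigma<0$. Equation (2) has at most one solution, denoted $\Pi(\sigma,a,w)$. It has one if and only if one of the following holds:*

*(a) $\sigma\ge0$;*

*(b) $\sigma<0$ and $m$ is an integer;*

*(c) $-1\le\sigma<0$, $k<\infty$, and $m>k-1$ is not an integer.*

*The solution has predictive $w$, and $\operatorname{Var}p(x)=\frac{1-\sigma}{1+a}\operatorname{Var}_w(x)$ for all bounded $x$.*

To interpret case (c), set $y=1$ on a set $A$ and let $y\to\infty$ elsewhere. Equation (2) gives $\mathbb P[p(A)=1]=w(A)^m$, exactly as if $m$ points had been drawn from $w$. In this sense one can resample two and a half points from three observations, but not from four.

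Existence in case (c) comes from an explicit formula.

**Lemma 3.** *Let $k<\infty$ and $m>k-1$, and let $U_1,\dots,U_k$ be independent and uniform on the unit disc of $\mathbb C$. For nonempty $J\subseteq\{1,\dots,k\}$, let $\mu_J$ be the measure on the face $\{x\in[0,\infty)^k:x_i=0\text{ for }i\notin J\}$ with Lebesgue density*
$$\frac{\Gamma(m+1)}{\Gamma(m-|J|+1)^2}\;\mathbb E\Big|\sum_{i\in J}\sqrt{x_i}\,U_i\Big|^{2(m-|J|)}.$$
*Then $\mu=\sum_J\mu_J$ satisfies, for all $y\in(0,\infty)^k$,*
$$\int e^{-\langle x,y\rangle}\mu(\mathrm dx)=\Big(\frac1{y_1}+\dots+\frac1{y_k}\Big)^m.\tag{3}$$

For $-1\le\sigma<0$, the admissible $m$ are thus the integers together with a half-line. Exponent sets of this shape are known for Riesz distributions and for inverse powers of certain polynomials (Scott and Sokal, 2014).

## 4. Classification of the Criteria That Reduce to ERM

We now state the main result. Since $C$ is unchanged by increasing affine transformations of $\phi$, we describe $\phi$ and $u$ through their derivatives, up to positive constants.

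**Theorem 4.** *Under (A1) and (A2), the following are equivalent.*

*(i) $C$ obeys the sure-thing principle.*

*(ii) $C$ reduces to ERM.*

*(iii) One of the following holds.*

- ***Trivial case:*** *$\phi$ is affine, or $p=w$ almost surely, or $p$ is almost surely a point mass.*
- ***Exponential case:*** *$\phi'(t)\propto e^{\lambda t}$ with $\lambda\ne0$, and $Q$ is the law of the bootstrap $\frac1m\sum_{j=1}^m\delta_{x_j}$, with $x_j$ iid from $w$ and $m\ge2$ an integer. Then $u'(t)\propto e^{\lambda t/m}$.*
- ***Power case:*** *$\phi'(t)\propto|t-c|^{-a-1}$ with $c\notin I$, and $Q=\Pi(\sigma,a,w)$ is one of the laws in Theorem 2. Then $u'(t)\propto|t-c|^{\sigma-1}$.*

*If these conditions hold and $\phi$ is not affine, there is $\rho\in[0,1]$ such that $u'\propto(\phi')^\rho$ and*
$$\operatorname{Var}p(x)=\rho\operatorname{Var}_w(x)\quad\text{for all bounded }x.\tag{4}$$
*Outside the trivial case, $Q$ alone determines which case holds and the value of $m$ or $(\sigma,a)$.*

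No symmetry, discreteness or conjugacy is assumed of $Q$. The single behavioral axiom produces the ordinary bootstrap, the Bayesian bootstrap $\Pi(0,n,p_{\boldsymbol\xi^n})$, the DP and the Pitman–Yor process. It also ties attitude to belief, because the exponent of $\phi$ must be minus the concentration of $Q$.

## 5. Consequences for the DP and HDP Criteria

### 5.1 The Single-Source Criterion

Under a $\mathrm{DP}(\alpha,p_0)$ prior, the posterior is $\mathrm{DP}(a,w_n)$ with
$$a=\alpha+n,\qquad w_n=\frac{n\,p_{\boldsymbol\xi^n}+\alpha\,p_0}{\alpha+n}.$$
In their experiments, Bariletto et al. (2025) replace it by an MD approximation with $T\ge2$ atoms. That approximation is exactly $\Pi(-a/T,a,w_n)$.

**Corollary 5.** *Let $\phi$ be non-affine, and let $Q$ be the DP posterior or its MD approximation. Then $C$ reduces to ERM if and only if $\phi'(t)\propto|t-c|^{-\alpha-n-1}$ for some $c\notin I$. In particular, it never does for exponential $\phi$.*

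The convex solution is $\phi(t)=(c-t)^{-(\alpha+n)}$ with $c\ge\sup I$. For the DP it gives the closed form
$$\log V(h(\theta,\cdot))=-\sum_{i=1}^n\log\big(c-h(\theta,\xi_i)\big)-\alpha\,\mathbb E_{\xi\sim p_0}\log\big(c-h(\theta,\xi)\big),$$
which is the example of Denti and Pomatto (2026) written for losses. Under the MD approximation, the transformed loss becomes $(c-h)^{-a/T}$ and $\rho$ is multiplied by $1+a/T$. Truncation therefore adds caution of its own: for $n=100$, $T=50$ and small $\alpha$, it triples the curvature $u''/u'$.

### 5.2 The Multi-Source Criterion

Suppose that $N$ distinct observations are split into groups, that group $s$ has $N_s\ge1$ of them, and that the top-level centering measure $H$ is diffuse. For $\alpha_0,\alpha_s\in(0,\infty)$, the HDP posterior of $p_s$ is described by (Camerlenghi et al., 2019; Bariletto et al., 2025)
$$p_0\sim\mathrm{DP}\Big(\alpha_0+N,\ \frac{Np_{\boldsymbol\xi^N}+\alpha_0H}{\alpha_0+N}\Big),\qquad p_s\mid p_0\sim\mathrm{DP}\Big(\alpha_s+N_s,\ \frac{N_sp_{\boldsymbol\xi_s}+\alpha_sp_0}{\alpha_s+N_s}\Big).\tag{5}$$

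**Corollary 6.** *The HDP criterion violates the sure-thing principle for every non-affine $\phi$.*

Once $\phi$ is curved, hierarchical borrowing of strength thus cannot be reproduced by any reweighting of the pooled observations combined with any change of loss, even one that varies across observations.

### 5.3 A Characterization of the DP

Call $Q$ *reducible* if $C$ reduces to ERM for some non-affine $\phi$. Many priors are reducible, but only one family remains so after updating.

**Corollary 7.** *Let $w$ be diffuse, and suppose that $p$ is neither almost surely equal to $w$ nor almost surely a point mass. Then $Q$ is a DP if and only if $Q$ is reducible and, for $w$-almost every $\xi$, so is its posterior given the single observation $\xi$.*

This is a behavioral counterpart to the characterization of the DP through linear predictive distributions (Lo, 1991).

## 6. The Distance From ERM

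Corollary 5 requires $\phi$ to change with the sample size. We now fix $\phi$ and ask how close the DP criterion comes to ERM.

Let $[0,K]\subset I$, and let $C_n$ be the certainty equivalent under $\mathrm{DP}(\alpha+n,w_n)$. Define
$$\Delta_n=\inf_W\ \sup_f\ |C_n(f)-W(f)|.$$
Here $f$ ranges over finitely valued profiles with values in $[0,K]$, and $W$ over all real functionals on these profiles that obey the sure-thing principle.

We assume that there is a partition $B_1,B_2,B_3$ of $\Xi$ with $w_n(B_i)\to b_i>0$. This holds almost surely for iid data from any law with at least three support points.

**Theorem 8.** *Let $\lambda=\phi''/\phi'$.*

*(a) If $\lambda$ is not constant on $[0,K]$, then $\Delta_n\asymp n^{-1}$. This order is attained by the regularized risk $W(f)=w_n(f)$.*

*(b) If $\lambda$ is a nonzero constant on $[0,K]$, then $\Delta_n\asymp n^{-2}$. This order is attained by*
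$$W(f)=\frac{\alpha+n+1}{\lambda}\,\log w_n\big(e^{\lambda f/(\alpha+n+1)}\big).\tag{6}$$

The upper bound in (a) is the usual mean-variance approximation of smooth preferences (Maccheroni et al., 2013). The lower bound shows that no change of loss improves its order.

Part (b) covers the choice $\phi(t)=\beta e^{t/\beta}-\beta$ of Bariletto et al. (2025), with $\beta$ fixed. Its ambiguity premium $C_n(f)-w_n(f)$ has order $n^{-1}$. All but $O(n^{-2})$ of that premium is reproduced by (6), which is tilted ERM (Li et al., 2021) under $w_n$ and requires no posterior simulation.

## 7. Conclusion

A smooth DRO criterion is ERM with a transformed loss exactly when it obeys the sure-thing principle. Outside trivial cases, this happens only for the bootstrap with an exponential $\phi$ and for the two-parameter family, including its fractional members, with a matched power $\phi$. The HDP criterion always lies outside this class. The exponential DP criterion lies outside it by an amount of order $n^{-2}$.

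Our argument uses two derivatives of $\phi$. We have not determined whether a merely continuous $\phi$ allows further solutions.

## Appendix A. Technical Proofs

For a finite partition $A_1,\dots,A_r$, we write $p_i=p(A_i)$ and $w_i=w(A_i)$. Sets that are $w$-null are almost surely $p$-null and can be ignored. A partition with all $w_i>0$ exists for every finite $r\le k$. We use two elementary facts.

**(F1)** The laws of $p(x)$, for finitely valued $x$, determine $Q$. Indeed, by the Cramér–Wold theorem they determine the law of every vector $(p_1,\dots,p_r)$.

**(F2)** Let $L$ and $b$ be holomorphic on a domain, with $b>0$ and $L=b^m$ on a real interval in it. If $b$ has a simple zero in the domain, then $m$ is an integer. Indeed, $bL'=mb'L$ throughout the domain, so $L'/L$ has residue $m$ at that zero.

### A.1 Proofs for Section 3

**Proof of Lemma 3.** Put $z_i=1/y_i$. Apply the fundamental theorem of calculus in each variable to $t\mapsto(\varepsilon+\sum_it_iz_i)^m$ on $[0,1]^k$. Then let $\varepsilon\downarrow0$, using monotone convergence for negative exponents and bounded convergence otherwise. This gives
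$$\Big(\sum_iz_i\Big)^m=\sum_{J\ne\emptyset}\frac{\Gamma(m+1)}{\Gamma(m-|J|+1)}\prod_{i\in J}z_i\int_{[0,1]^J}\Big(\sum_{i\in J}t_iz_i\Big)^{m-|J|}\mathrm dt.\tag{7}$$

Fix $J$ and put $q=m-|J|>-1$. Write $U_i=\sqrt{T_i}\,\zeta_i$, with $T_i$ uniform on $[0,1]$ and $\zeta_i$ uniform on the unit circle. Let $X_i$ be exponential with mean $z_i$, and take all these variables independent.

Each $\sqrt{X_i}\,\zeta_i$ is a rotation-invariant complex Gaussian with second absolute moment $z_i$. Given $T$, the variable $|\sum_{J}\sqrt{X_i}\,U_i|^2$ is therefore exponential with mean $\sum_JT_iz_i$. By Tonelli's theorem,
$$\int_{(0,\infty)^J}e^{-\langle x,y\rangle}\,\mathbb E\Big|\sum_J\sqrt{x_i}\,U_i\Big|^{2q}\mathrm dx=\prod_Jz_i\cdot\mathbb E\Big|\sum_J\sqrt{X_i}\,U_i\Big|^{2q}=\Gamma(q+1)\prod_Jz_i\cdot\mathbb E\Big(\sum_JT_iz_i\Big)^q.$$
So the Laplace transform of $\mu_J$ is the $J$-th term of (7). Summing over $J$ gives (3). ∎

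**Proof of Theorem 2.** *Uniqueness.* Note that $a>-1$. Let $\ell_q(y)=(y^q-1)/q$ and $\ell_0=\log$. For finitely valued $x$ and small $\varepsilon$, Equation (2) determines $\mathbb E\,\ell_{-a}(1+\varepsilon p(x))$. Its $j$-th derivative at $\varepsilon=0$ is
$$(-1)^{j-1}(a+1)\cdots(a+j-1)\,\mathbb E[p(x)^j].$$
The prefactor is nonzero, so all moments of the bounded variable $p(x)$ are determined, and (F1) applies.

The mean and variance formulas follow by inserting
$$M_q(1+\varepsilon Z)=1+\varepsilon\,\mathbb EZ+\tfrac12\varepsilon^2(q-1)\operatorname{Var}Z+O(\varepsilon^3)$$
into (2). They extend to bounded $x$ by uniform approximation.

*Existence in cases (a) and (b).* For the Pitman–Yor process and bounded $x\ge0$, the identities of Cifarelli and Regazzini (1990) and Tsilevich (1997) read
$$\mathbb E(1+p(x))^{-a}=\begin{cases}\exp\{-a\,w(\log(1+x))\},&\sigma=0,\\ w\big((1+x)^\sigma\big)^{-a/\sigma},&0<\sigma<1,\ a\ne0.\end{cases}$$
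The case $a=0$ is obtained as the limit $a\to0$; see Pitman (2018, Equation (22) and the discussion following it). Since (2) is homogeneous in $y$, this proves (a).

In case (b), put $s=-\sigma$. The first identity, on $m$ points, gives $\mathbb E(\sum_jD_jy_j)^{-ms}=\prod_jy_j^{-s}$. Setting $y_j=y(x_j)$ and averaging over the atoms yields
$$\mathbb E\,p(y)^{-a}=w(y^{-s})^m,\tag{8}$$
which is (2).

*Existence in case (c).* Now $s=-\sigma\in(0,1]$. Let $w_1,\dots,w_k$ be the masses of the support points of $w$. Let $Z_1,\dots,Z_k$ be iid positive stable variables with $\mathbb Ee^{-tZ_i}=e^{-t^s}$, where $Z_i=1$ if $s=1$. Let $\nu$ be the image of $\mu\otimes\mathrm{Law}(Z)$ under
$$(x,Z)\mapsto\big((x_i/w_i)^{1/s}Z_i\big)_{i\le k}.$$
By Lemma 3, the Laplace transform of $\nu$ is
$$\int\exp\Big(-\sum_ix_iy_i^s/w_i\Big)\mu(\mathrm dx)=\Big(\sum_iw_iy_i^{-s}\Big)^m.$$

This function is homogeneous of degree $-a$. By uniqueness of Laplace transforms, $\nu(tB)=t^a\nu(B)$ for all $t>0$ and Borel $B$. Moreover, $\nu$ has no mass at the origin. In the coordinates $x=tp$, with $t>0$ and $p$ in the simplex, we therefore have
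$$\nu=\frac{t^{a-1}}{\Gamma(a)}\,\mathrm dt\;Q(\mathrm dp)$$
for a finite measure $Q$. Integrating out $t$ gives (8), and taking $y\equiv1$ shows that $Q$ is a probability measure.

*Necessity.* Suppose that (8) holds with $s>0$ and non-integer $m$. For a partition into $r$ cells of positive mass, apply $(-1)^r\partial_{y_1}\cdots\partial_{y_r}$ at $y\equiv1$:
$$a(a+1)\cdots(a+r-1)\,\mathbb E[p_1\cdots p_r]=m(m-1)\cdots(m-r+1)\,s^r\,w_1\cdots w_r.$$
If $m<k-1$, which includes the case $k=\infty$, we may take $r=\lfloor m\rfloor+2$. The right side is then negative and the left side is not. Hence $k<\infty$ and $m>k-1$.

Next take $r=2$. The functions $L(z)=\mathbb E(p_1z+p_2)^{-a}$ and $b(z)=w_1z^{-s}+w_2$ are holomorphic on $\mathbb C\setminus(-\infty,0]$, and $L=b^m$ on $(0,\infty)$. If $s>1$, then $b$ has the simple zero $(w_1/w_2)^{1/s}e^{i\pi/s}$ in this domain, contradicting (F2). Hence $s\le1$. ∎

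### A.2 Proof of the Classification

**Proof of Theorem 4.** The implication (ii)⇒(i) is immediate.

For (iii)⇒(ii), the three trivial cases give $u(t)=t$, $u(t)=t$ and $u=\phi$, respectively. In the exponential case, independence gives $\mathbb Ee^{\lambda p(f)}=w(e^{\lambda f/m})^m$, which is (1). In the power case, put $y=|f-c|$. Since $c\notin I$, we have $|p(f)-c|=p(y)$, so (1) for finitely valued $f$ is exactly (2). Uniform approximation extends it to all profiles.

We prove (i)⇒(ii) in Step 1 and (ii)⇒(iii) in Steps 2–4.

*Step 1: additive form.* We use marginal rates of substitution, as in Leontief (1947). Fix a partition into $r\ge3$ cells of positive mass, and view $V$ as a $C^2$ function of $f\in I^r$. Its partial derivatives $V_i=\mathbb E[p_i\,\phi'(p(f))]$ are positive.

By the sure-thing principle, the level curves of $(f_i,f_j)\mapsto V(f)$ do not depend on the other coordinates. Neither do their slopes, so
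$$\frac{V_i(f)/w_i}{V_j(f)/w_j}=R_{ij}(f_i,f_j)$$
for positive $C^1$ functions $R_{ij}$. Evaluating at constant profiles gives $R_{ij}(t,t)=1$. For distinct $i,j,l$, we also have
$$R_{ij}(x,y)\,R_{jl}(y,z)=R_{il}(x,z).$$

Fix $t_0\in I$. Taking $y=z=t_0$ shows that $g_i(x):=R_{ij}(x,t_0)$ does not depend on $j$. Taking $z=t_0$ gives $R_{ij}(x,y)=g_i(x)/g_j(y)$. Taking $x=y$ then shows that all the $g_i$ equal a single function $g$.

Define $u\in C^2(I)$ by $u'=g$ and $u(t_0)=0$. In the coordinates $z_i=u(f_i)$, which range over the convex set $u(I)^r$, the gradient of $V$ is everywhere proportional to $(w_1,\dots,w_r)$. So $V$ is constant on the segment from $z$ to the constant vector with entries $\sum_iw_iz_i$. This is (1) on the given partition.

If one partition refines another, then (1) for the finer one also holds on the coarser one, and computing $R_{ij}(\cdot,t_0)$ from it returns the same $g$. Passing to common refinements shows that $u$ does not depend on the partition. Uniform approximation then gives (1) for all profiles. Since (ii) implies (i), we may assume from now on that $u\in C^2(I)$ and $u'>0$.

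*Step 2: second order.* Assume that $\phi$ is not affine. Let $x$ be bounded with $w(x)=0$, and put $X=p(x)$, so that $\mathbb EX=0$. Locally uniformly in $t$, we have $w(u(t+\varepsilon x))-u(t)=O(\varepsilon^2)$. Expanding the $C^2$ function $\phi\circ u^{-1}$ in (1) therefore gives
$$\mathbb E\phi(t+\varepsilon X)-\phi(t)=\frac{\phi'(t)}{u'(t)}\big[w(u(t+\varepsilon x))-u(t)\big]+O(\varepsilon^4),\tag{9}$$
again locally uniformly in $t$. Comparing coefficients of $\varepsilon^2$,
$$\frac{\phi''(t)}{\phi'(t)}\,\mathbb EX^2=\frac{u''(t)}{u'(t)}\,w(x^2).$$

At a point where $\phi''\ne0$, this yields (4) with $\rho$ independent of $x$. Jensen's inequality gives $\rho\in[0,1]$. The same identity then gives $u''/u'=\rho\,\phi''/\phi'$ on all of $I$, so after rescaling $u'=(\phi')^\rho$.

If $\rho=0$, then $p=w$ almost surely. In general, (4) gives
$$\mathbb E[p(A)p(A^c)]=(1-\rho)\,w(A)w(A^c).\tag{10}$$
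If $\rho=1$, then almost surely $p$ takes only the values $0$ and $1$ on a countable base, so it is a point mass. It remains to treat $0<\rho<1$.

*Step 3: third order.* By (A2), there is a set $A$ with $0<w(A)<1/2$. Let $x$ be the multiple of $\mathbf 1_A-w(A)$ with $w(x^3)=1$, and put $\tau=\mathbb EX^3$. For $\chi\in C_c^\infty(I)$, define
$$F_1(\varepsilon)=\int\chi(t)\,\phi(t+\varepsilon)\,\mathrm dt,\qquad F_2(\varepsilon)=\int\chi(t)\,\phi'(t)^{1-\rho}\,u(t+\varepsilon)\,\mathrm dt.$$
Each is a convolution of a compactly supported $C^1$ function with a $C^2$ function. Hence both are $C^3$ near $0$, with
$$F_1'''(0)=-\int\chi'\phi'',\qquad F_2'''(0)=-\int\big(\chi(\phi')^{1-\rho}\big)'u''=-\rho\int\chi'\phi''-\rho(1-\rho)\int\chi\frac{(\phi'')^2}{\phi'}.$$

Integrating (9) against $\chi$ gives
$$\mathbb EF_1(\varepsilon X)-F_1(0)=w(F_2(\varepsilon x))-F_2(0)+O(\varepsilon^4).$$
The coefficients of $\varepsilon^3$ yield $\tau F_1'''(0)=F_2'''(0)$. In the sense of distributions, this says
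$$(\rho-\tau)\,\phi'''=\rho(1-\rho)\,\frac{(\phi'')^2}{\phi'}.$$
The right side is continuous and not identically zero. So $\tau\ne\rho$, $\phi\in C^3(I)$, and
$$\phi'\phi'''=\kappa\,(\phi'')^2,\qquad\kappa=\frac{\rho(1-\rho)}{\rho-\tau}.$$

If $\kappa=1$, then $\log\phi'$ is affine, so $\phi'\propto e^{\lambda t}$ with $\lambda\neq0$. If $\kappa\ne1$, then $(\phi')^{1-\kappa}$ is affine, positive and nonconstant. In that case $\phi'\propto|t-c|^{-a-1}$, with $c\notin I$ and $a+1=1/(\kappa-1)\ne0$.

*Step 4: identification of $Q$.* Suppose first that $\kappa=1$, and put $m=1/\rho>1$. For finitely valued $x$ and small real $z$, Equation (1) gives
$$\mathbb Ee^{zp(x)}=w(e^{zx/m})^m.$$
For $x=\mathbf 1_A$, the left side is entire in $z$, and $b(z)=w(A^c)+w(A)e^{z/m}$ has simple zeros. By (F2), $m$ is an integer. The display is then the moment generating function of the bootstrap mean, and (F1) identifies $Q$.

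Suppose now that $\kappa\ne1$, and put $\sigma=1-\rho(a+1)$, so that $u'\propto|t-c|^{\sigma-1}$. Then (1) is (2) for $y=|f-c|$. On each finite partition, both sides of (2) are real-analytic in $y\in(0,\infty)^r$ and agree on an open set. So (2) holds for all finitely valued $y>0$.

If $a<-1$, then $q=-a>1$ and $\sigma>1$. By (2) and continuity, for all $\varepsilon\ge0$,
$$\mathbb E\big(p(A)+\varepsilon p(A^c)\big)^q=\big(w(A)+\varepsilon^\sigma w(A^c)\big)^{q/\sigma}.$$
The right derivative at $0$ gives $\mathbb E[p(A)^{q-1}p(A^c)]=0$, contradicting (10). Hence $a>-1$, and $0<\rho<1$ becomes $-a<\sigma<1$. Theorem 2 now gives $Q=\Pi(\sigma,a,w)$, with the stated restrictions on the parameters.

Finally, $\rho$ and $\kappa$ were computed from $Q$ alone. They determine the case and the value of $m$ or $(\sigma,a)$. ∎

### A.3 Proofs for Section 5

**Proof of Corollary 5.** Both laws have the form $\Pi(\sigma,\alpha+n,w_n)$. Their variance ratio lies in $(0,1)$ by Theorem 2, so the trivial case is excluded. They satisfy the power case with $a=\alpha+n$, and by the last assertion of Theorem 4 no other case or exponent is possible. ∎

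**Proof of Corollary 6.** Put $b=\alpha_s+N_s$ and $\eta=\alpha_s/b\in(0,1)$. In (5), let $v$ be the centering measure of $p_0$ and let $q=(1-\eta)p_{\boldsymbol\xi_s}+\eta p_0$, so that $w=\mathbb E[q]$. We have $\mathbb E\operatorname{Var}_q(x)=\operatorname{Var}_w(x)-\operatorname{Var}q(x)$. The DP variance formula at both levels gives
$$\operatorname{Var}p_s(x)=\frac{\mathbb E\operatorname{Var}_q(x)}{b+1}+\operatorname{Var}q(x)=\frac{\operatorname{Var}_w(x)}{b+1}+\frac{b\,\eta^2\operatorname{Var}_v(x)}{(b+1)(\alpha_0+N+1)}.$$

Let $x$ be the indicator of a set that avoids the data and has $v$-mass $\varepsilon$. Its $w$-mass is $\eta\varepsilon$, so
$$\frac{\operatorname{Var}_v(x)}{\operatorname{Var}_w(x)}=\frac{1-\varepsilon}{\eta(1-\eta\varepsilon)}.$$
Since $H$ is diffuse, $\varepsilon$ ranges over an interval. Since $\eta<1$, the ratio is not constant. So (4) fails, and Theorem 4 applies. ∎

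**Proof of Corollary 7.** A DP is reducible and its posterior is a DP. Conversely, let $Q$ and its posteriors be reducible. Since $k=\infty$, Theorem 4 shows that $Q$ is a bootstrap, a Pitman–Yor process or an MD process.

In a sample from $p$, let $\eta_1$ be the probability that the second observation is new. Given this event, let $\zeta$ be the probability that the third repeats the second, and $\eta_2$ the probability that it is new. New values are drawn from $w$. For the two-parameter family (Pitman, 1996) and for the bootstrap, respectively,
$$(\eta_1,\zeta,\eta_2)=\Big(\frac{a+\sigma}{a+1},\frac{1-\sigma}{a+2},\frac{a+2\sigma}{a+2}\Big),\qquad(\eta_1,\zeta,\eta_2)=\Big(\frac{m-1}m,\frac1m,\frac{m-2}m\Big).$$

For a set $B\not\ni\xi$ with $w(B)=b$, it follows that
$$\mathbb E[p(B)\mid\xi]=\eta_1b,\qquad\mathbb E[p(B)^2\mid\xi]=\eta_1b\,(\zeta+\eta_2b).$$
As $\eta_1>0$, the posterior satisfies (A2). Condition (4) for the posterior, with constant $\rho'$, requires the second moment to equal $\rho'\eta_1b+(1-\rho')\eta_1^2b^2$ for all $b\in(0,1)$. Thus $\rho'=\zeta$ and $\eta_2=(1-\zeta)\eta_1$.

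For the bootstrap, this reads $m(m-2)=(m-1)^2$, which is false. For the two-parameter family, it simplifies to $\sigma^2=\sigma$, so $\sigma=0$. ∎

### A.4 Proof for Section 6

**Proof of Theorem 8.** Write $a=\alpha+n$ and $w=w_n$. For a profile $f$, let $\bar f=w(f)$, $m_j(f)=w((f-\bar f)^j)$ and $X=p(f)-\bar f$. All error terms below are uniform over profiles with values in $[0,K]$.

*Expansions.* For small $z$, Equation (2) with $\sigma=0$ gives
$$\mathbb E(1-zX)^{-a}=\exp\Big(a\sum_{j\ge2}\frac{m_jz^j}{j}\Big).$$
Comparing coefficients,
$$\mathbb EX^2=\frac{m_2}{a+1},\quad\mathbb EX^3=\frac{2m_3}{(a+1)(a+2)},\quad\mathbb EX^4=\frac{3m_2^2}{a^2}+O(a^{-3}),$$
and $\mathbb EX^5$ and $\mathbb EX^6$ are $O(a^{-3})$.

Let $\omega$ be the modulus of continuity of $\phi''$ on $[0,K]$. For every $\eta>0$, the remainder in the second-order Taylor expansion of $\mathbb E\phi(\bar f+X)$ is at most $\omega(\eta)\mathbb EX^2+\omega(K)\eta^{-2}\mathbb EX^4$. It is therefore $o(a^{-1})$, and
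$$C_n(f)=\bar f+\frac{\lambda(\bar f)\,m_2}{2a}+o(a^{-1}).$$
In case (b), expanding $\lambda^{-1}\log\mathbb Ee^{\lambda X}$ with the moments above gives the sharper formula
$$C_n(f)=\bar f+\frac{\lambda m_2}{2(a+1)}+\frac{\lambda^2m_3}{3a^2}+O(a^{-3}).$$
The cumulant expansion of (6) is the same, with $6a^2$ in place of $3a^2$.

In both cases we have shown that
$$C_n(f)=S(f)+a^{-j}D(f)+o(a^{-j}),\tag{11}$$
where $S$ obeys the sure-thing principle:

- in case (a), $j=1$, $S(f)=\bar f$ and $D(f)=\lambda(\bar f)\,m_2(f)/2$;
- in case (b), $j=2$, $S$ is the functional (6) and $D(f)=\lambda^2m_3(f)/6$.

This proves the upper bounds.

*Lower bounds.* Fix $t\in(0,K)$ and $r_1\ne0$ with $t+r_1\in(0,K)$. In case (a), choose them so that $\lambda(t+r_1b_3)\ne\lambda(t)$. This is possible because $\lambda$ fails to be locally constant at some point of $(0,K)$. For $r\in\{0,r_1\}$, define
$$x=\varepsilon\Big(\frac{\mathbf 1_{B_1}}{w(B_1)}-\frac{\mathbf 1_{B_2}}{w(B_2)}\Big),\qquad g_r=t+r\mathbf 1_{B_3},\qquad f_{r,d}=g_r+x+d\,\mathbf 1_{B_1\cup B_2}.$$
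Fix $\varepsilon>0$ so small that these profiles take values in $(0,K)$ for large $n$ and small $|d|$. The profiles $f_{r,d}$ and $g_r$ agree on $B_3$, and changing $r$ changes only their common value there.

Since $w(x)=0$, we have $S(f_{0,0})-S(g_0)=O(a^{-1})$. Also $\partial_dS(f_{r,d})\to b_1+b_2$ uniformly. So there is $d_*=O(a^{-1})$ with $S(f_{0,d_*})=S(g_0)$. The sure-thing principle for $S$ then gives $S(f_{r_1,d_*})=S(g_{r_1})$.

Take $d=d_*+\delta a^{-j}$ with $\delta$ fixed. By (11),
$$a^j\big[C_n(f_{r,d})-C_n(g_r)\big]\longrightarrow\delta(b_1+b_2)+\gamma_r,\qquad\gamma_r=\lim_n\big[D(f_{r,0})-D(g_r)\big].$$
Put $e_i=\lim_nw(x^i)$, so that $e_2>0$. On $B_1\cup B_2$ we have $g_r-\bar g_r=-r\,w(B_3)$. Hence
$$\gamma_r=\tfrac12\lambda(t+rb_3)\,e_2\ \text{ in case (a)},\qquad\gamma_r=\tfrac16\lambda^2(e_3-3rb_3e_2)\ \text{ in case (b)}.$$

In both cases $\gamma:=|\gamma_{r_1}-\gamma_0|/2>0$. Choose $\delta$ so that the two limits are $\gamma$ and $-\gamma$. For large $n$, any $W$ within $\gamma a^{-j}/3$ of $C_n$ ranks $f_{r,d}$ strictly above $g_r$ for one value of $r$ and strictly below it for the other. Such a $W$ violates the sure-thing principle. Therefore $\Delta_n\ge\gamma a^{-j}/3$ for large $n$. ∎
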